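# Learning Globally Smooth Maps from Sampled Gradients: The Role of Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz constraints are commonly imposed by bounding the Jacobian of a model at $N$ sample points. Covering arguments transfer such a bound to the rest of a $d$-dimensional manifold at rate $N^{-1/d}$. We show that nonnegative sectional curvature permits the parametric rate, for any number of outputs. Every model from a class of finite complexity is within $\tilde O(N^{-1/2})$ of a map whose global Lipschitz constant is at most the largest sampled Jacobian norm. The result rests on a new truncation inequality. If the Jacobian norm exceeds $L$ by $e$ on average, then the map coincides with an $(L+\eta)$-Lipschitz map outside a set of measure $C^d e/\eta$, up to logarithms. Both the power of $\eta$ and the exponential dependence on $d$ are necessary. The inequality characterizes nonnegative curvature, and near a point of negative curvature the statistical error can be as large as $N^{-3/d}$. Neither obstruction affects the inequality for scalar outputs.

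## 1 Introduction

Controllers, fixed-point iterations and robustness certificates rely on Lipschitz bounds that hold at all inputs, whereas training sees finitely many. One remedy is to build the bound into the architecture (Miyato et al., 2018), which also restricts the model far from the data. Another is to penalize or constrain the Jacobian at the samples (Gulrajani et al., 2017; Pesquet et al., 2021).

Cerviño et al. (2023) give the second approach an intrinsic form. Among models that attain a target loss, they minimize the largest manifold gradient over the samples, and they interpret the dual problem as weighted manifold regularization. Their theory concerns real outputs, while their robotics experiments predict vectors.

The question behind this approach is what a gradient bound at $N$ points says about the whole manifold. It need not control the Lipschitz constant of the model itself, since a spike can hide between samples. With a bound on second derivatives one can compare each point with its nearest sample, but this gives an error of order at least $N^{-1/d}$.

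In this paper we ask whether the model is *close to a map that obeys the sampled bound everywhere*. This would make the training loss and the sampled constant a valid description of some globally smooth predictor. Spikes are easy to remove. The difficulty is that a small steep region may push two large regions too far apart, and this cannot be repaired locally. For vector outputs, we show that curvature determines how severe this effect can be. Our contributions are the following.

- **(C1)** Under nonnegative curvature, we prove a Lipschitz truncation inequality whose dependence on the tolerance is optimal up to logarithms. We deduce a Poincaré inequality for the distance to the set of $L$-Lipschitz maps (Section 3.1).
- **(C2)** We show that sampled gradient constraints certify global smoothness at rate $\tilde O(N^{-1/2})$. This requires neither a convex model class nor bounds on second derivatives (Section 3.2).
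- **(C3)** We show that manifold regularization with weights bounded by $B$ recovers the optimal Lipschitz constant, squared, to within $\tilde O(1/B)$ (Section 3.3).
- **(C4)** We prove that the curvature assumption and a constant exponential in $d$ are both necessary in the truncation inequality for vector outputs, and that neither is needed for scalar outputs (Section 4).

### Related Work

Results on sampled constraints bound the probability of a violation (Calafiore & Campi, 2005). General bounds on the optimal value pass through the mass of small balls and deteriorate with the dimension (Mohajerin Esfahani et al., 2015). The proof of Proposition 2 of Cerviño et al. (2023) likewise uses the distance to the nearest sample. Lange et al. (2026) study the complementary algorithmic problem of properly learning Lipschitz functions.

Classical Lipschitz truncation multiplies the Lipschitz constant by a dimensional factor (Acerbi & Fusco, 1984; Zhang, 1992). Müller (1999) removed this factor in Euclidean space, for gradients close to any compact convex set; see also Gallenmüller (2020). His construction smooths the map on balls and bounds the exceptional set by a multiple of $e/\eta^{d+1}$. For the operator norm ball we reduce the exponent from $d+1$ to $1$. To our knowledge, no dimension-independent exponent was known for arbitrary output dimension, even on a cube.

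For scalar functions the question is closely tied to bounds on transport densities (De Pascale & Pratelli, 2002) and to needle decompositions (Klartag, 2017). Ciosmak (2021a,b) studied the analogous decompositions for vector-valued maps and showed that the mass balance underlying the scalar theory fails.

We borrow the use of matchings of violated pairs from property testing (Fischer et al., 2002; Jha & Raskhodnikova, 2013). Our key lemma extends the density bound for displacement interpolation (Cordero-Erausquin et al., 2001) to an indefinite quadratic cost that depends on the map. Its first step adapts the shortening principle (Villani, 2009, Ch. 8). Indefinite quadratic costs also appear in Kramkov & Sîrbu (2024).

## 2 Global and Sampled Manifold Lipschitz Constants

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d\ge2$ and diameter $D$, with normalized volume $\mu$. We write $|xy|$ for geodesic distance. Maps take values in Euclidean space $\mathbb R^k$, with $k$ arbitrary. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

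**Definition 1 (Lipschitz constants).** For $f:\mathcal M\to\mathbb R^k$ and samples $x_1,\dots,x_N$, let

$$
\operatorname{Lip}(f)=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|xy|},\qquad
\|\nabla f(x)\|=\limsup_{y\to x}\frac{|f(x)-f(y)|}{|xy|},\qquad
\hat L(f)=\max_{n\le N}\|\nabla f(x_n)\|.
$$

Where $f$ is differentiable, $\|\nabla f\|$ is the operator norm of its manifold Jacobian.

The pairs $(x_n,y_n)$ are i.i.d. and $x_n$ has law $p$. Let $R(f)=\mathbb E\,\ell(f(x),y)$ be the risk and $\hat R(f)$ its empirical version. Posed over all Lipschitz maps, the smooth learning problem of Cerviño et al. (2023) is

$$
P^*(\epsilon)=\inf\{\operatorname{Lip}(g)^2:\ R(g)\le\epsilon\}. \tag{1}
$$

We write $P_{\mathcal H}(\epsilon)$ for the same infimum over a model class $\mathcal H$. The problem available to the learner is

$$
\hat P(\epsilon)=\inf\{\hat L(f)^2:\ f\in\mathcal H,\ \hat R(f)\le\epsilon\}. \tag{2}
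$$

Our goal is to determine how much (2) can gain over (1) by violating the constraint where there are no samples.

## 3 Learning with Sampled Lipschitz Constraints

Throughout this section we make the following assumption.

**Assumption 1.** The sectional curvature of $\mathcal M$ is nonnegative.

Examples include flat tori, spheres, rotation groups, Grassmannians and their products. The results also apply to boxes and to products with boxes, by reflecting each interval to a circle.

### 3.1 From Gradient Bounds to Global Lipschitz Constants

Our main result is deterministic.

**Theorem 1 (Truncation).** *Let $f:\mathcal M\to\mathbb R^k$ be $\Lambda$-Lipschitz. For every $L\ge0$ and $\eta>0$ there is a map $g:\mathcal M\to\mathbb R^k$ with $\operatorname{Lip}(g)\le L+\eta$ and*

$$
\mu\{f\ne g\}\le\frac{C^d}{\eta}\,\log^2\!\Big(2+\frac\Lambda\eta\Big)\int\big(\|\nabla f\|-L\big)_+\,d\mu. \tag{3}
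$$

The constant depends neither on $k$ nor on any feature of $\mathcal M$ other than its dimension.

The proof matches pairs of points that violate the desired bound. The geodesic joining each matched pair carries an average excess gradient of order at least $\eta$. This bounds the mass of the matching, provided that the geodesics do not all pass through one small set. We prevent this by minimizing the cost $|xy|^2-|F(x)-F(y)|^2$, where $F$ is a multiple of $f$. The relevant Jacobian can have complex eigenvalues, unlike in ordinary optimal transport. We show that they lie in the disc with diameter $[0,1]$, which limits the compression to a factor $2^d$. An entropy argument then sums the resulting bounds over all length scales.

The tolerance $\eta$ can be removed if the error is measured in $L^2$.

**Theorem 2 (Distance to the Lipschitz ball).** *Let $f$ be $\Lambda$-Lipschitz, and let $L\ge0$ and $a>0$ satisfy $\int(\|\nabla f\|^2-L^2)_+\,d\mu\le a$. There is a map $g$ with $\operatorname{Lip}(g)\le L$ and*

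$$
\int|f-g|^2\,d\mu\le C^dD^2\,a\,\log^3\!\Big(2+\frac{\Lambda^2}{a}\Big). \tag{4}
$$

For $L=0$ this has the form of the Poincaré inequality.

**Remark 1 (Exponents).** The power of $\eta$ in (3) is optimal. Take $L=1$ and a function of one coordinate on a torus, with slope $1$ on $[-1,1]$ and an additional rise of $4\eta$ near $0$. Its excess is $O(\eta)$, but it must be changed on a set of measure bounded below. No power of $a$ larger than $1$ works in (4) in all dimensions. Indeed, a cone of slope $2$ on a ball of radius $r$ has $a\asymp r^d$ and squared distance $\asymp r^{d+2}$ from the $1$-Lipschitz functions.

### 3.2 Statistical Consistency at the Parametric Rate

**Assumption 2.** The input density satisfies $b^{-1}\le dp/d\mu\le b$.

**Assumption 3.** Every $f\in\mathcal H$ is $\Lambda$-Lipschitz. The sets $\{\|\nabla f\|>s\}$, for $f\in\mathcal H$ and $s\ge0$, form a suitably measurable class of VC dimension at most $Q$.

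**Assumption 4.** The loss is $M$-Lipschitz in its first argument.

The constant $\Lambda$ is a crude a priori bound, such as a product of layer norms, and may be much larger than $\hat L(f)$. Define

$$
\alpha_N=\frac{Q\log(2N)+\log(2/\delta)}{N},\qquad
e_N=C^d\,bD\Lambda\sqrt{\alpha_N\log^3(2N)}.
$$

**Proposition 3.** *Under Assumptions 1–3, with probability at least $1-\delta$, the following hold for all $f\in\mathcal H$.*

1. *There is a map $g$ with $\operatorname{Lip}(g)\le\hat L(f)$ and $\|f-g\|_{L^2(p)}\le e_N$.*
2. *For every $\eta>0$, $f$ coincides with an $(\hat L(f)+\eta)$-Lipschitz map outside a set of probability at most $C^db^2\alpha_N(\Lambda/\eta)\log^2(2+\Lambda/\eta)$.*

*Suppose also that Assumption 4 holds and that $\sup_{\mathcal H}|R-\hat R|\le\zeta$ with probability at least $1-\delta$. Then, with probability at least $1-2\delta$, for all $\epsilon$,*

$$
P^*(\epsilon+\zeta+Me_N)\ \le\ \hat P(\epsilon)\ \le\ P_{\mathcal H}(\epsilon-\zeta). \tag{5}
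$$

The two numbered statements use no labels and hold for the output of any training algorithm. The second says that the trained model itself obeys the Lipschitz bound for *all* pairs of points in a set of high probability, including distant pairs. For a fixed exceptional probability, $\tilde O(C^db^2Q\Lambda/\eta)$ samples suffice. A covering argument needs a number of order $\eta^{-d}$.

### 3.3 From Lipschitz Constraints to Bounded Weights

For vector outputs, the dual weights of Cerviño et al. (2023) become positive semidefinite matrices $W(z)$ on $T_z\mathcal M$. Duality allows arbitrarily concentrated weights, while their point-cloud approximation requires, among other things, bounded ones. We quantify the cost of this restriction.

For $B\ge1$, let $\mathcal W_B$ consist of the measurable fields $W\succeq0$ with $\int\operatorname{tr}W\,dp=1$ and $\operatorname{tr}W\le B$. Define

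$$
\mathcal D_B(\epsilon)=\max_{W\in\mathcal W_B}\ \inf_{\operatorname{Lip}(f)\le\Lambda,\ R(f)\le\epsilon}\ \int\operatorname{tr}\big(\nabla f\,W\,\nabla f^\top\big)\,dp.
$$

**Proposition 4.** *Let Assumptions 1, 2 and 4 hold, with a convex loss. Suppose that some $\Lambda$-Lipschitz map $f_0$ has $R(f_0)\le\epsilon-\xi$, where $\xi>0$. Then*

$$
0\le P^*(\epsilon)-\mathcal D_B(\epsilon)\le\frac{\Lambda^2}{B}\Big(1+C^d\Big(\frac{bDM\Lambda}{\xi}\Big)^2\log^3(2B)\Big).
$$

## 4 Examples

### 4.1 Negative Curvature

**Theorem 5.** *Suppose that some tangent space of $\mathcal M$ contains a subspace of dimension $q\ge2$ on which all sectional curvatures are negative. There are $c,C>0$, depending on $\mathcal M$, such that for every small $\tau>0$ there is a $2$-Lipschitz map $f_\tau:\mathcal M\to\mathbb R^q$ with the following properties.*

1. *$\|\nabla f_\tau\|\le1+C\tau^2$ everywhere, and $\|\nabla f_\tau\|\le1$ outside a set of measure at most $C\tau^q$.*
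2. *Every $g$ with $\operatorname{Lip}(g)\le1+c\tau^3$ satisfies $\mu\{|f_\tau-g|\ge c\tau^3\}\ge c$.*

*Consequently, (3) holds for maps into $\mathbb R^2$, with some constant depending on $\mathcal M$ in place of $C^d$, if and only if $\mathcal M$ has nonnegative sectional curvature.*

For the statistical consequence, take $p=\mu$, $\mathcal H=\{f_\tau\}$, and $\tau$ a small multiple of $N^{-1/q}$. With probability at least $1/2$, no sample lies in the steep set, so $\hat L(f_\tau)\le1$. Yet $f_\tau$ is at $L^1$ distance at least $cN^{-3/q}$ from every $1$-Lipschitz map. A single point at which all sectional curvatures are negative therefore forces an error of order at least $N^{-3/d}$.

### 4.2 High Dimension

**Proposition 6.** *For all large $d$ there are a product $\mathcal M$ of a circle and a round sphere, of dimension $d$ and diameter at most $C$, a $12$-Lipschitz map $f$, and $L\in[1,2]$ such that*

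$$
\mu\{\|\nabla f\|>L\}\le e^{-cd},
$$

*while $\mu\{|f-g|\ge c\}\ge c$ whenever $\operatorname{Lip}(g)\le L+c$.*

Thus the constants in Theorems 1 and 2 and in Proposition 3 must grow exponentially with $d$.

### 4.3 Scalar Outputs

Both examples need vector outputs, as the following application of Klartag's localization theorem shows.

**Proposition 7.** *Let $\mathcal M$ have arbitrary curvature. Let $p=e^{-V}\mu$ be a probability measure with $V$ smooth and $\operatorname{Ric}+\operatorname{Hess}V\succeq-K$, where $K\ge0$. For every Lipschitz $f:\mathcal M\to\mathbb R$, $L\ge0$ and $\eta>0$, there is $g$ with $\operatorname{Lip}(g)\le L+\eta$ and*

$$
p\{f\ne g\}\le\frac{8e^{KD^2/8}}{\eta}\int(\|\nabla f\|-L)_+\,dp.
$$

## 5 Conclusion

On nonnegatively curved manifolds, a Jacobian bound observed at the samples is a global Lipschitz bound for a map that lies within the usual statistical error of the model, up to logarithms and a factor exponential in $d$. For vector outputs, the underlying inequality holds on exactly these manifolds. We do not know whether the logarithmic factors are necessary, and our proof does not give an efficient algorithm for computing the corrected map.

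## A Standard Facts

Call $z$ a *$t$-intermediate point* of $(x,y)$ if $|xz|=t|xy|$ and $|zy|=(1-t)|xy|$. Under Assumption 1 we use the following results.

**(F1) Comparison** (Toponogov, Rauch, Bishop–Gromov; see Cheeger & Ebin, 1975; Villani, 2009). For such a point $z$ and every $o\in\mathcal M$,

$$
|oz|^2\ge(1-t)|ox|^2+t|oy|^2-t(1-t)|xy|^2 .
$$

In particular, the Hessian of $z\mapsto\frac12|oz|^2$ is at most $I$ wherever this function is smooth. Off the cut locus of $z$, the differential of $\log_z=\exp_z^{-1}$ shortens no vector. Concentric balls of radii $r'>r$ have volume ratio at most $(r'/r)^d$.

**(F2) Extension** (Lang & Schroeder, 1997). An $L$-Lipschitz map from a subset of a complete nonnegatively curved manifold into $\mathbb R^k$ has an $L$-Lipschitz extension to the whole manifold.

**(F3) Heat flow** (Li & Yau, 1986; Bakry et al., 2014). Let $T_s=e^{s\Delta}$, with symmetric Markov kernel $k_s$ relative to $\mu$. Then

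$$
\|\nabla T_sf\|\le T_s\|\nabla f\|,\qquad\int|xy|^2k_s(x,y)\,d\mu(y)\le2ds.
$$

The first inequality follows for vector outputs by applying the scalar one to $\langle f,u\rangle$ for unit vectors $u$. For $w\ge0$ and $0<s<s'$,

$$
T_sw(x)\le(s'/s)^{d/2}\exp\!\Big(\frac{|xx'|^2}{4(s'-s)}\Big)\,T_{s'}w(x').
$$

**(F4) Maximal inequality** (Dunford & Schwartz, 1958, VIII.7). For $w\ge0$, the function $w^*=\sup_{s>0}s^{-1}\int_0^sT_uw\,du$ satisfies $\mu\{w^*>\lambda\}\le C\lambda^{-1}\int w\,d\mu$.

We also use that an optimal transport plan for a continuous cost $\mathsf c$ on a compact space has *cyclically monotone* support (Villani, 2009, Ch. 5). This means that $\sum_i\mathsf c(x_i,y_{i+1})\ge\sum_i\mathsf c(x_i,y_i)$ for any pairs $(x_i,y_i)$ in the support, indexed cyclically.

## B Proof of Theorem 1

Fix a Borel choice of constant-speed minimizing geodesics $\gamma^{xy}:[0,1]\to\mathcal M$. For a finite measure $\pi$ on $\mathcal M^2$, let $|\pi|$ be its mass and $\pi_t$ its image under $(x,y)\mapsto\gamma^{xy}(t)$. Thus $\pi_0,\pi_1$ are its marginals.

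**Lemma 8 (Bounded compression).** *Let $F:\mathcal M\to\mathbb R^k$ be continuous and let*

$$
\mathsf c(x,y)=|xy|^2-|F(x)-F(y)|^2.
$$

*Suppose that $\pi_0,\pi_1\le\mu$ and that $\Gamma=\operatorname{supp}\pi$ is cyclically monotone for $\mathsf c$. Suppose also that $F$ is $\theta$-Lipschitz, with $\theta<1$, on each of the two projections of $\Gamma$. Then $\pi_t\le2^d\mu$ for all $t\in(0,1)$.*

*Proof.* Fix $t$, and let $S$ be the compact set of $t$-intermediate points of pairs in $\Gamma$.

**Step 1: the endpoints are Lipschitz functions on $S$.** Let $z,z'$ be $t$-intermediate points of $(x,y),(x',y')\in\Gamma$. Applying (F1) first to $z$ and then to $z'$ gives

$$
|zz'|^2\ge(1-t)^2|xx'|^2+t^2|yy'|^2+t(1-t)\big(|xy'|^2+|x'y|^2-|xy|^2-|x'y'|^2\big).
$$

The right side, evaluated instead on the images of the four points under $F$, equals

$$
\big|(1-t)(F(x)-F(x'))+t(F(y)-F(y'))\big|^2\ge0.
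$$

Subtracting this quantity and using cyclical monotonicity yields

$$
|zz'|^2\ge(1-t)^2\mathsf c(x,x')+t^2\mathsf c(y,y')\ge(1-\theta^2)\big((1-t)^2|xx'|^2+t^2|yy'|^2\big).
$$

Hence each $z\in S$ determines its endpoints $X(z),Y(z)$, and $X,Y$ are Lipschitz on $S$.

**Step 2: linearization.** Almost every $z\in S$ is a density point of $S$ at which $X$, $Y$, $F\circ X$ and $F\circ Y$ are differentiable relative to $S$. Fix such a point and put $x=X(z)$, $y=Y(z)$. Since $0<t<1$, neither $x$ nor $y$ is in the cut locus of $z$. Therefore

$$
h(x',w,y')=\tfrac12\big((1-t)|x'w|^2+t|wy'|^2\big)
$$

is smooth near $(x,z,y)$. It satisfies $h(x',w,y')\ge\frac12t(1-t)|x'y'|^2$, with equality when $w$ is a $t$-intermediate point of $(x',y')$.

Let $H$ be the Hessian of $h(x,\cdot,y)$ at its minimizer $z$. By (F1), $0\preceq H\preceq I$. Define the following differentials at $z$:

$$
P_0=(1-t)\,\mathrm D(\log_z\circ X),\quad P_1=t\,\mathrm D(\log_z\circ Y),\quad
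V_0=(1-t)\,\mathrm D(F\circ X),\quad V_1=t\,\mathrm D(F\circ Y).
$$

Here the base point of $\log_z$ is held fixed. By (F1) and the hypothesis on $F$,

$$
|\det P_0|\ge(1-t)^d|\det\mathrm DX|,\qquad|V_ju|\le\theta|P_ju|\quad(j=0,1). \tag{6}
$$

Use normal coordinates centered at $z$. The gradient of $h(x',\cdot,y')$ at $z$ is $-(1-t)\log_zx'-t\log_zy'$, which vanishes at $(x',y')=(x,y)$. So, for $u,u'\in S$ and $w\in\mathcal M$, all of size $O(s)$,

$$
h(X(u),w,Y(u'))=h(X(u),z,Y(u'))+\phi(w,P_0u+P_1u')+o(s^2), \tag{7}
$$

where $\phi(w,\xi)=\frac12\langle w,Hw\rangle-\langle w,\xi\rangle$.

Take $u_1,\dots,u_n\in S$ and arbitrary $w_1,\dots,w_n$, and write $X_i=X(u_i)$, $Y_i=Y(u_i)$. The lower bound on $h$ and cyclical monotonicity give

$$
\begin{aligned}
\sum_i\big[h(X_i,w_i,Y_{i+1})-h(X_i,u_i,Y_i)\big]
&\ge\tfrac{t(1-t)}2\sum_i\big[|F(X_i)-F(Y_{i+1})|^2-|F(X_i)-F(Y_i)|^2\big]\\
&=t(1-t)\sum_i\big\langle F(X_i)-F(x),\,F(Y_i)-F(Y_{i+1})\big\rangle .
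\end{aligned}
$$

Insert (7). The terms $h(\cdot,z,\cdot)$ cancel exactly, because each is a function of its first argument plus a function of its last. Since $z$ is a density point, for every $u\in T_z\mathcal M$ the set $S$ contains points $su+o(s)$. Dividing by $s^2$ and letting $s\to0$, we obtain, for all $u_i,w_i\in T_z\mathcal M$,

$$
\sum_i\big[\phi(w_i,P_0u_i+P_1u_{i+1})-\phi(u_i,P_0u_i+P_1u_i)\big]\ge\sum_i\langle V_0u_i,V_1(u_i-u_{i+1})\rangle. \tag{8}
$$

**Step 3: $|\det P_0|\le1$.** For $n=1$, (8) says that $u$ minimizes $\phi(\cdot,(P_0+P_1)u)$. Hence $P_0+P_1=H$. For $n=2$ and $u_2=w_2=0$, it shows that $\phi(\cdot,P_0u_1)$ is bounded below. Hence the range of $P_0$ lies in that of $H$. If $H$ is singular, then $\det P_0=0$ and the claim holds.

Suppose that $H$ is invertible, so that $\min_w\phi(w,\xi)=-\frac12\langle\xi,H^{-1}\xi\rangle$. Minimizing (8) over the $w_i$ gives

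$$
\sum_i\langle u_i,K(u_i-u_{i+1})\rangle\ge0,\qquad K:=P_0^\top H^{-1}P_1-V_0^\top V_1.
$$

Two-cycles show that $\langle u,Ku\rangle\ge0$. Now let the $u_i$ run through finer and finer subdivisions of the loop $u\cos\varphi+u'\sin\varphi$. The sum tends to a positive multiple of $\langle u',Ku\rangle-\langle u,Ku'\rangle$. Exchanging $u$ and $u'$ shows that this difference vanishes. Thus $K$ is symmetric and positive semidefinite.

Let $\lambda\in\mathbb C$ be an eigenvalue of $H^{-1}P_0$, with a complex eigenvector $u$ normalized by $u^*Hu=1$. Then $P_0u=\lambda Hu$ and $P_1u=(1-\lambda)Hu$. Moreover $|Hu|\le1$, because $H^2\preceq H$. The second inequality in (6) extends to complex vectors by adding its squares for the real and imaginary parts. With $\omega=\bar\lambda(1-\lambda)$, we get

$$
|\omega-u^*Ku|=|(V_0u)^*V_1u|\le\theta^2|\omega|.
$$

The number $u^*Ku$ is real and nonnegative. If $\operatorname{Re}\omega<0$, the left side would be at least $|\omega|>0$, contradicting $\theta<1$. Therefore $|\lambda|^2\le\operatorname{Re}\lambda$, and in particular $|\lambda|\le1$. It follows that $|\det P_0|\le\det H\le1$.

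**Step 4: the density bound.** By (6), $|\det\mathrm DX|\le(1-t)^{-d}$ almost everywhere on $S$. For compact $E\subset S$, the area formula gives

$$
\pi_t(E)\le\pi_0(X(E))\le\mu(X(E))\le(1-t)^{-d}\mu(E).
$$

Exchanging the endpoints gives $\pi_t\le t^{-d}\mu$. One of these two constants is at most $2^d$. ∎

**Lemma 9 (Merging).** *Let $f$ be continuous, and $L'$-Lipschitz on each of two Borel sets $A_0,A_1$. Let $L''>L'$. There are a measure $\pi$ on $A_0\times A_1$ and Borel sets $A_i'\subset A_i$ such that:*

1. *$f$ is $L''$-Lipschitz on $A_0'\cup A_1'$, and $\mu(A_i\setminus A_i')\le|\pi|$;*
2. *$|f(x)-f(y)|>L''|xy|$ for $\pi$-almost every $(x,y)$;*
3. *$\pi_t\le2^d\mu$ for all $t$.*

*Proof.* Let $\mathsf c$ be the cost of Lemma 8 for $F=f/L''$. Minimize $\int\mathsf c\,d\pi$ over nonnegative measures of any mass with $\pi_i\le\mu|_{A_i}$ for $i=0,1$. A minimizer exists by weak compactness. Its restriction to $\{\mathsf c<0\}$ is still a minimizer and satisfies the second claim.

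This measure is optimal among couplings of its own marginals. Also, $F$ is $(L'/L'')$-Lipschitz on the closure of each $A_i$. Lemma 8 gives the third claim.

Put $\nu_i=\mu|_{A_i}-\pi_i$ and $A_i'=A_i\cap\operatorname{supp}\nu_i$. Then $\mu(A_i\setminus A_i')=\pi_i(A_i\setminus A_i')\le|\pi|$. Suppose that $\mathsf c(x,y)<0$ for some $(x,y)\in A_0'\times A_1'$. Adding to $\pi$ the restriction of $\nu_0\otimes\nu_1$ to a small neighborhood of $(x,y)$ would preserve the constraints and lower the cost. So $\mathsf c\ge0$ on $A_0'\times A_1'$, which proves the first claim. ∎

*Proof of Theorem 1.* We may assume that $\eta<\Lambda$. Put

$$
w=\frac{(\|\nabla f\|-L)_+}{\eta}\le\frac\Lambda\eta,\qquad \bar w=\int w\,d\mu.
$$

If $\bar w=0$, then $f$ is $L$-Lipschitz, so assume that $\bar w>0$. By (F2), it suffices to find a large set on which $f$ is $(L+\eta)$-Lipschitz.

**Step 1: the smallest scale.** Let $L_0=L+\eta/2$ and $\lambda_d=(16\cdot3^{d/2+1}e^{21d})^{-1}$. For $r_0\in(0,D)$, define

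$$
G_0=\big\{x:\ w^*(x)\le\lambda_d,\ \text{ and }|f(x)-f(y)|\le L_0|xy|\text{ whenever }|xy|\le r_0\big\}.
$$

Every point with $w(x)<1/2$ meets the second condition once $r_0$ is small enough. By Markov's inequality and (F4), we can fix $r_0$ so that $\mu(G_0^c)\le C^d\bar w$.

Put $r_j=2^jr_0$, choose $J$ with $r_J\ge D$, and choose numbers $L_0<L_1<\dots<L_J=L+\eta$.

**Step 2: doubling the scale.** We construct sets $G_0\supset G_1\supset\dots\supset G_J$ such that

$$
|f(x)-f(y)|\le L_j|xy|\quad\text{for all }x,y\in G_j\text{ with }|xy|\le r_j. \tag{9}
$$

Given $G_j$, partition $\mathcal M$ into the Voronoi cells of a maximal $r_j/2$-separated set. Each cell has diameter at most $r_j$, so $f$ is $L_j$-Lipschitz on its intersection with $G_j$. For every two cells whose centers are within $3r_j$, apply Lemma 9 to these intersections, with $L'=L_j$ and $L''=L_{j+1}$. Let $G_{j+1}$ consist of the points of $G_j$ discarded in none of these applications. Then (9) holds for $j+1$.

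Let $\Pi^j$ be the sum of the measures obtained, and let $m_j=|\Pi^j|$. Then

$$
\mu(G_j\setminus G_{j+1})\le2m_j. \tag{10}
$$

Almost every pair under $\Pi^j$ lies in $G_j^2$ and has $r_j<|xy|\le4r_j$, the lower bound coming from (9). Its geodesic stays within $5r_j$ of both cell centers. By volume comparison, at most $41^d$ centers lie within $5r_j$ of any point. Hence

$$
\Pi^j_t\le2^d\,41^{2d}\,\mu|_{U_j}, \tag{11}
$$

where $U_j$ is the open $5r_j$-neighborhood of $G_0$.

It remains to bound $\sum_jm_j$ independently of the number of scales.

**Step 3: violations survive smoothing.** Define $s_j$ by $\Lambda\sqrt{2ds_j}=\eta r_j/8$, and put $w_j=T_{s_j}w$. By (F3),

$$
|T_{s_j}f-f|\le\eta r_j/8,\qquad\|\nabla T_{s_j}f\|\le L+\eta w_j.
$$

Almost every pair under $\Pi^j$ therefore has $|T_{s_j}f(x)-T_{s_j}f(y)|\ge(L+\eta/4)|xy|$. It follows that $\int_0^1w_j(\gamma^{xy}(t))\,dt\ge1/4$. Subtracting $1/8$, integrating against $\Pi^j$ and using (11) gives

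$$
m_j\le C^d\int_{U_j}(w_j-\tfrac18)_+\,d\mu. \tag{12}
$$

**Step 4: further smoothing makes the excess small.** Extend the definitions of $r_j,s_j,w_j$ to all $j\ge0$. Let $n$ be the least integer with $s_{j+n}\ge r_j^2$. It does not depend on $j$, and

$$
1\le n\le C\log(2d\Lambda/\eta),\qquad r_j^2\le s_{j+n}<4r_j^2.
$$

Let $z\in U_j$ and $|zz'|\le4\sqrt d\,r_j$. Some $x_0\in G_0$ lies within $9\sqrt d\,r_j$ of $z'$. Apply the Harnack inequality in (F3) with $s=s_{j+n}$ and average over $s'\in[2s,3s]$. This gives

$$
w_{j+n}(z')\le3^{d/2+1}e^{21d}\,w^*(x_0)\le\tfrac1{16}.
$$

Put $\sigma=s_{j+n}-s_j\le4r_j^2$. By the second moment bound in (F3), these points $z'$ carry at least half of the mass of $k_\sigma(z,\cdot)$.

**Step 5: summation.** Let $\Phi(u)=(1+u)\log(1+u)$, and let

$$
\beta(u,u')=\Phi(u)-\Phi(u')-\Phi'(u')(u-u')\ge0.
$$

If $0\le u'\le1/16$, convexity gives $\beta(u,u')\ge\big(\Phi'(\frac18)-\Phi'(\frac1{16})\big)(u-\frac18)_+$. Put $E_j=\int\Phi(w_j)\,d\mu$. Since $w_{j+n}=T_\sigma w_j$, the linear term of $\beta$ integrates to zero in the following identity, and Step 4 gives the inequality:

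$$
E_j-E_{j+n}=\iint\beta\big(w_j(z),w_{j+n}(z')\big)\,k_\sigma(z,z')\,d\mu(z)\,d\mu(z')\ \ge\ c\int_{U_j}(w_j-\tfrac18)_+\,d\mu.
$$

By Jensen's inequality, $0\le E_j\le\int\Phi(w)\,d\mu\le(1+\log(1+\Lambda/\eta))\,\bar w$. Combining with (12) and telescoping,

$$
\sum_{j<J}m_j\le C^d\sum_{j<n}E_j\le C^d\log^2(2+\Lambda/\eta)\,\bar w.
$$

By (10) and Step 1, $\mu(G_J^c)$ obeys the same bound. By (9), $f$ is $(L+\eta)$-Lipschitz on $G_J$. ∎

## C Proof of Theorem 2

We may assume that $0<L<\Lambda$, since the case $L=0$ follows by letting $L\downarrow0$. Put $\mathcal L=\log(2+\Lambda^2/a)$ and $L_j=(L^2+2^ja)^{1/2}$. Let $J\ge1$ be the least integer with $2^Ja\ge\Lambda^2$, so that $J\le C\mathcal L$.

For $1\le j<J$, apply Theorem 1 at level $L_{j-1}$ with tolerance $\eta_j=L_j-L_{j-1}$. We have

$$
\eta_j\ge\frac{2^{j-1}a}{3L_{j-1}},\qquad\frac\Lambda{\eta_j}\le\frac{5\Lambda^2}a,\qquad\int(\|\nabla f\|-L_{j-1})_+\,d\mu\le\frac a{2L_{j-1}}.
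$$

Hence $f$ is $L_j$-Lipschitz on a set $A_j$ with $\mu(A_j^c)\le C^d2^{-j}\mathcal L^2$. Put $A_J=\mathcal M$.

Let $j(x)\ge1$ be the least index such that $x\in A_j$ for all $j(x)\le j\le J$, and define $\psi(x)=2^{j(x)}aD^2$. Then

$$
\int\psi\,d\mu\le aD^2\Big(2+\sum_{1\le j<J}2^{j+1}\mu(A_j^c)\Big)\le C^daD^2\mathcal L^3.
$$

Any two points $x,y$ lie in $A_{\max(j(x),j(y))}$, so

$$
|f(x)-f(y)|^2\le L^2|xy|^2+\psi(x)+\psi(y). \tag{13}
$$

Choose distinct points $z_1,z_2,\dots$ that include a dense subset of each of the finitely many level sets of $\psi$. Multiply distances on $\mathcal M$ by $L$ and take the product with $\mathbb R^n$. This product has nonnegative curvature. By (13), the assignment

$$
\big(z_i,\sqrt{\psi(z_i)}\,\mathbf e_i\big)\mapsto f(z_i),\qquad i\le n,
$$

is $1$-Lipschitz, where $\mathbf e_i$ are the coordinate vectors. Extend it by (F2) and restrict to $\mathcal M\times\{0\}$. This gives an $L$-Lipschitz map $g_n$ with $|g_n(z_i)-f(z_i)|^2\le\psi(z_i)$ for $i\le n$.

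A subsequence of $(g_n)$ converges uniformly to an $L$-Lipschitz map $g$. By density and continuity, $|f-g|^2\le\psi$ everywhere. ∎

## D Proofs of Propositions 3 and 4

*Proof of Proposition 3.* By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability at least $1-\delta$, every set of the class in Assumption 3 that contains no sample has probability at most $C\alpha_N$. This applies to $\{\|\nabla f\|>\hat L(f)\}$ for all $f\in\mathcal H$. Hence

$$
\int(\|\nabla f\|-\hat L(f))_+\,d\mu\le Cb\Lambda\alpha_N,\qquad
\int(\|\nabla f\|^2-\hat L(f)^2)_+\,d\mu\le Cb\Lambda^2\alpha_N.
$$

Theorems 1 and 2 give the two numbered statements, since $p\le b\mu$ and $\alpha_N\ge c/N$.

If $f$ is feasible in (2), the map $g$ from the first statement has $R(g)\le\epsilon+\zeta+Me_N$. This proves the first inequality in (5). If $f\in\mathcal H$ has $R(f)\le\epsilon-\zeta$, it is feasible in (2) and $\hat L(f)\le\operatorname{Lip}(f)$. This proves the second. ∎

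*Proof of Proposition 4.* Write $\mathcal E_W(f)$ for the weighted energy. We have $\mathcal E_W(f)\le\operatorname{Lip}(f)^2$. Since $f_0$ is feasible, (1) may be restricted to $\Lambda$-Lipschitz maps. Thus $\mathcal D_B\le P^*$.

The set $\mathcal W_B$ is convex and weak-$*$ compact. The energy is linear and weak-$*$ continuous in $W$, and convex in $f$ on a convex feasible set. The minimax theorem (Fan, 1953) gives $\mathcal D_B=\inf_f\max_W\mathcal E_W(f)$.

Fix a feasible $f$. Choose $L\ge0$ and a set $A$ with $p(A)=1/B$ and $\{\|\nabla f\|>L\}\subset A\subset\{\|\nabla f\|\ge L\}$. Let $W=B\,\mathbf 1_A\,uu^\top$, where $u$ is a measurable top right singular vector of $\nabla f$. Then

$$
\mathcal E_W(f)=L^2+Ba_0,\qquad a_0=\int(\|\nabla f\|^2-L^2)_+\,dp.
$$

Put $a_1=a_0+\Lambda^2/B^2$. Theorem 2 with $a=ba_1$ gives an $L$-Lipschitz map $g$ with

$$
R(g)\le\epsilon+\kappa\xi\sqrt{a_1},\qquad\kappa=C^d\,bDM\xi^{-1}\log^{3/2}(2B).
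$$

For $\theta=\min(1,\kappa\sqrt{a_1})$, the map $(1-\theta)g+\theta f_0$ has risk at most $\epsilon$. Therefore

$$
P^*\le L^2+\kappa\Lambda^2\sqrt{a_1}\le L^2+Ba_1+\frac{\kappa^2\Lambda^4}{4B}=\mathcal E_W(f)+\frac{\Lambda^2}B+\frac{\kappa^2\Lambda^4}{4B}.
$$

Bound $\mathcal E_W(f)$ by its maximum over $W$ and take the infimum over $f$. ∎

## E Proof of Theorem 5

Constants in this section depend on $\mathcal M$. Let $E\subset T_o\mathcal M$ be the negatively curved subspace. Let $\Sigma$ be a small piece of $\exp_o(E^\perp)$, with coordinate $\sigma\in E^\perp$. If $q=d$, it is a point.

Trivialize the normal bundle of $\Sigma$ by normal parallel transport along rays from $o$. The connection form is then $O(|\sigma|)$. Points near $o$ have Fermi coordinates $(\sigma,\rho\theta)$, with $\rho\ge0$ and $\theta\in S^{q-1}$.

A tangent vector $(\dot\sigma,\dot\rho,\dot\theta)$ equals $\dot\rho\,\partial_\rho+J_1+J_2$, where $J_1,J_2$ are Jacobi fields orthogonal to $\partial_\rho$ along the normal geodesic. They satisfy $J_1(0)=0$, $J_1'(0)=\dot\theta$ and $J_2(0)=\dot\sigma$. The component of $J_2'(0)$ normal to $\Sigma$ is $O(|\sigma||\dot\sigma|)$. In a parallel frame, with $\mathsf R$ the curvature tensor,

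$$
J_1=\rho\dot\theta-\tfrac16\rho^3\,\mathsf R(\dot\theta,\theta)\theta+O(\rho^4|\dot\theta|),\qquad J_2=\dot\sigma+\rho J_2'(0)+O(\rho^2|\dot\sigma|).
$$

Near $o$, the curvature of planes normal to $\Sigma$ is uniformly negative. Hence

$$
|J_1|^2\ge(\rho^2+c\rho^4)|\dot\theta|^2,\qquad|J_2|^2\ge\tfrac12|\dot\sigma|^2,\qquad|\langle J_1,J_2\rangle|\le C(|\sigma|+\rho)\rho^2|\dot\theta||\dot\sigma|.
$$

Young's inequality absorbs the cross term. So there are $c_0,r>0$, with $3c_0r^2\le1$, such that on a neighborhood of $\{\rho^2+|\sigma|^2/4\le16r^2\}$ the Riemannian metric dominates

$$
d\rho^2+(\rho+c_0\rho^3)^2|d\theta|^2+\tfrac14|d\sigma|^2. \tag{14}
$$

For $\tau\le r/2$, define $f_\tau=m\,\theta$ in this region and $f_\tau=0$ elsewhere, where

$$
m=\min\Big\{\rho+c_0\min(\rho,\tau)^3,\ \Big(4r-\sqrt{\rho^2+|\sigma|^2/4}\Big)_+\Big\}.
$$

We have $|df_\tau|^2=dm^2+m^2|d\theta|^2$ and $m\le\rho+c_0\rho^3$. By (14), $\|\nabla f_\tau\|\le1$ outside the tube $\{\rho\le\tau,\ |\sigma|\le8r\}$, and $\|\nabla f_\tau\|\le1+3c_0\tau^2$ inside it. This proves the first property.

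On $U=\{r/2\le\rho\le r,\ |\sigma|\le r\}$, consider the involution $\iota(\sigma,\rho\theta)=(\sigma,-\rho\theta)$. The points $x$ and $\iota x$ are at distance at most $2\rho$, while $|f_\tau(x)-f_\tau(\iota x)|=2\rho+2c_0\tau^3$. If $\operatorname{Lip}(g)\le1+c_0\tau^3/(2r)$, then $|f_\tau-g|\ge c_0\tau^3/2$ at one of the two points. Since $\iota$ is bi-Lipschitz and $U$ does not depend on $\tau$, the second property follows.

With $L=1$ and $\eta=c\tau^3$, the right side of (3) is $O(\tau^{q-1}\log^2(1/\tau))$, while the left side is bounded below. One negatively curved plane suffices for $q=2$. Together with Theorem 1, this proves the equivalence. ∎

## F Proof of Proposition 6

Let $\beta=\max_{0\le\varphi\le\pi}(2\sin\varphi-\varphi^2)$. The maximum is attained at some $\varphi>0$, where $\varphi^2>2-2\cos\varphi$. Hence $\beta<2\sqrt2-2$.

Let $Z=(\mathbb R/4\mathbb Z)\times S^{2n-1}$, where $S^{2n-1}$ is the unit sphere of $\mathbb C^n$. On two slices of $Z$, define a map into $\mathbb R\times\mathbb C^n$ by

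$$
m(0,u)=(0,u),\qquad m(2,u)=\big(\sqrt{2-\beta},\,iu\big).
$$

It is $1$-Lipschitz on each slice. If $u,u'$ make an angle $\varphi$, then

$$
|m(0,u)-m(2,u')|^2\le4-\beta+2\sin\varphi\le4+\varphi^2.
$$

By (F2), $m$ has a $1$-Lipschitz extension to $Z$. It satisfies $|m|\le5$, since $Z$ has diameter less than $4$.

Fix a small absolute constant $\kappa$ and a large absolute constant $r_0$, to be chosen below. Put $n=\lfloor d/(2r_0^2)\rfloor$ and $r^2=d/(2n)$, so that $r_0\le r\le2r_0$ for large $d$. Let $\mathcal M=(\mathbb R/4\mathbb Z)\times rS^{d-1}$, and let $w\in\mathbb C^n$ collect the first $2n$ coordinates of the spherical factor.

The variable $|w|^2$ is distributed as a ratio of two chi-square variables, with $2n$ and $d$ degrees of freedom, each normalized to have mean one. Chernoff bounds give $\mu\{||w|-1|\ge\kappa\}\le e^{-cd}$ for large $d$. Define

$$
f(s,x)=\min(1,2|w|)\;m\big(s,w/|w|\big),\qquad L=\frac1{1-\kappa}.
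$$

This map is $12$-Lipschitz, and $\|\nabla f\|\le L$ where $|w|>1-\kappa$.

Let $\iota$ be the isometry of $\mathcal M$ that adds $2$ to $s$ and multiplies $w$ by $e^{i\pi/4}$. The set $U=\{|s|\le\kappa,\ ||w|-1|<\kappa\}$ has measure at least $\kappa/4$. For $z\in U$,

$$
|f(z)-f(\iota z)|\ge\big(4-\beta+\sqrt2\big)^{1/2}-2\kappa,\qquad
|z\,\iota z|^2=4+4r^2\arcsin^2\!\Big(\frac{|w|\sin(\pi/8)}r\Big).
$$

As $\kappa\to0$ and $r_0\to\infty$, the squared distance tends uniformly to $6-\sqrt2$, which is strictly less than $4-\beta+\sqrt2$. We can therefore fix $\kappa$ and $r_0$ so that $|f(z)-f(\iota z)|\ge(L+2\kappa)|z\,\iota z|$ on $U$.

If $\operatorname{Lip}(g)\le L+\kappa$, then $|f-g|\ge\kappa$ at $z$ or at $\iota z$, for every $z\in U$. Thus $\mu\{|f-g|\ge\kappa\}\ge\kappa/8$. ∎

## G Proof of Proposition 7

We use the following theorem of Klartag (2017). For a $1$-Lipschitz function $u$, a *ray* is a maximal nondegenerate geodesic segment along which $u$ has slope one. An interior point of a ray lies on no other ray, and the endpoints of rays form a null set. The restriction of $p$ to the union of the rays disintegrates measurably into measures $h(s)\,ds$ on the rays, with $h>0$ and $(\log h)''\le K$.

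Put $L'=L+\eta$ and $v=(\|\nabla f\|-L)_+$. Maximize

$$
\int\big(f(x)-f(y)-L'|xy|\big)\,d\pi
$$

over measures with $\pi_0,\pi_1\le p$, and discard the part where the integrand is nonpositive. As in Lemma 9, $f$ is $L'$-Lipschitz on $G=\operatorname{supp}(p-\pi_0)\cap\operatorname{supp}(p-\pi_1)$, and $p(G^c)\le2|\pi|$. Real Lipschitz functions extend with the same constant, so it remains to bound $|\pi|$.

The plan $\pi$ minimizes $\int|xy|\,d\pi$ among couplings of its marginals. By Kantorovich duality, some $1$-Lipschitz $u$ satisfies $u(x)-u(y)=|xy|$ almost everywhere under $\pi$. Thus almost every pair lies in the interior of a single ray of $u$.

Call a point $x$ of a ray *bad* if that ray contains a point $y$ with $h(y)\ge h(x)$ and $|f(x)-f(y)|>L'|xy|$. Almost every pair has a bad endpoint, so $|\pi|\le2p(\mathrm{bad})$.

Between a bad point $x$ and its partner $y$, the average of $v$ exceeds $\eta$, and $h\ge\kappa h(x)$ with $\kappa=e^{-KD^2/8}$. The one-dimensional maximal inequality gives, on each ray and for each $a>0$,

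$$
\operatorname{length}\{x\text{ bad}:h(x)>a\}\le\frac2\eta\int v\,\mathbf 1_{\{h>\kappa a\}}\,ds.
$$

Integrating over $a$ and then over the rays yields $p(\mathrm{bad})\le2(\kappa\eta)^{-1}\int v\,dp$. Since $p(G^c)\le4p(\mathrm{bad})$, the proposition follows. ∎
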